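# A Law of the Reciprocal Logarithm for the Rosenblatt Density Estimator

Claude

*Autonomous unpublished manuscript*

**Summary.** We find the exact size of the one-sided fluctuations that the uniform kernel estimator must show at all points of an interval simultaneously. The density $f$ is positive and Hölder continuous, and $nh$ is a smoothly varying function of $\log n$ of index $\kappa>1$. If $nh/(\log n)^2\to\infty$, the factor $(2\log\log n)^{1/2}$ of the pointwise law is replaced by $(1+\kappa/2)(\pi/2)^{1/2}/\log n$. This bandwidth condition is sharp, for the constant is smaller when $nh\sim a(\log n)^2$. In that case there are points where the estimator ultimately stays on one side of its mean if $8\pi a\min f<1$, and there are none if $8\pi a\min f>1$.

## 1. Introduction and Summary

Rates of strong consistency for density estimators are well understood at a fixed point. Let $X_1,X_2,\dots$ be independent with density $f$, and consider Rosenblatt's [18] estimator

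$$\hat f_n(x)=(nh)^{-1}\#\{i\le n:\ x-h/2<X_i\le x+h/2\},\qquad h=h(n).$$

Hall [11, Theorem 2] proved a law of the iterated logarithm for kernel estimators, which in this case reads

$$\limsup_{n\to\infty}\pm[\hat f_n(x)-E\hat f_n(x)]\,[nh/f(x)]^{1/2}(2\log\log n)^{-1/2}=1\quad\text{a.s.}\tag{1}$$

He required $(\log n)^4/(nh\log\log n)\to0$, and remarked that a better strong approximation would lower the exponent 4 to 2.

The null set in (1) depends on $x$. We ask how large a lower bound can hold for all $x$ at once, and how far the bandwidth can be reduced before that bound fails. We treat bandwidths at and below the small end of Hall's range. These are $h(n)=m(\log n)/n$, where $m$ is positive and continuously differentiable, and

$$t\,m'(t)/m(t)\to\kappa\in(1,\infty),\qquad m(t)/t^2\to a\in[0,\infty].\tag{2}$$

Suppose $f$ is positive and Hölder continuous near a compact interval $I$. We prove that almost surely

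$$\inf_{x\in I}\limsup_{n\to\infty}\pm[\hat f_n(x)-E\hat f_n(x)]\,[nh/f(x)]^{1/2}\log n=\Big(1+\frac\kappa2\Big)\Big(\frac\pi2\Big)^{1/2}-\frac1{2(a\min_If)^{1/2}}.\tag{3}$$

The last term vanishes exactly when $nh/(\log n)^2\to\infty$, and so in particular under Hall's condition. His condition with exponent 2 admits $nh=a(\log n)^2$ for every $a>0$. For small $a$ the right side of (3) is then negative, and even the changes of sign implied by (1) fail at some points.

At a fixed point nothing happens at the order $(\log n)^2$. For regular bandwidths, (1) holds when $nh/\log\log n\to\infty$; see Kiefer [14], Deheuvels and Mason [7] and Arcones [1]. Stute [21] gave the upper bound valid at all points, and Deheuvels and Mason [8] studied the points of unusually large fluctuation. We know of no earlier law of the form (3).

The closest work concerns slow points. Davis [5] and Greenwood and Perkins [10] treated Brownian motion, and Khoshnevisan and Lee [12, 13] have recently treated stochastic heat equations and fractional Brownian motion. The thresholds there are found by comparing a boundary crossing exponent with a dimension. For our bandwidths these two numbers coincide: there are $n^{1+o(1)}$ disjoint windows, and at a given point the error keeps its sign until time $n$ with probability $n^{-1+o(1)}$. The problem is therefore a critical one, like those of Davis and Perkins [6], Bass and Burdzy [3], Shepp [19] and Pemantle and Peres [17]. Its answer lies in the logarithmic corrections.

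The strong approximation [15] used by Hall is too coarse for this purpose. It has an error of order $(\log n)^2$ observations, whereas the last term in (3) represents half of one observation.

In Section 2 we compute the logarithmic correction to the boundary crossing probability in a Poisson model. In Section 3 we decide when some point avoids the boundary for ever, and in Section 4 we return to the estimator. The proofs use a martingale peculiar to the uniform kernel, and we make no claim for other kernels.

We write $C$ for positive constants whose values may change. Probability spaces are complete, so that events of the form "for some $x$" are measurable. All intervals are nondegenerate.

## 2. A Boundary Crossing Estimate for Poisson Counts

Let $m$ satisfy (2). Let $\mathcal P$ be a Poisson process of points $(u,y)$ in the plane with intensity $e^u\,du\,dy$. We call $u$ the birth time and $y$ the position. For $A>0$ and $|\eta|\le2$ put

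$$\mu(t)=Am(t)+\eta/t,\qquad w(t)=e^{-t}\mu(t).$$

The parameter $\eta$ will let us enclose one window between two others. The *window* at $x$ at time $t$ is the open interval with centre $x$ and length $w(t)$. Let $N_t(x)$ count the points born by time $t$ whose positions lie in this window. It is Poisson with mean $\mu(t)$. Fix $\sigma=\pm1$ and set

$$D_t(x)=\sigma[N_t(x)-\mu(t)],\qquad Z_t(x)=D_t(x)/\mu(t)^{1/2}.$$

The boundary is $-c(t)$, where

$$c(t)=\theta k(t)-\tfrac12,\qquad k(t)=\begin{cases}m(t)^{1/2}/t&\text{if }a=\infty,\\ a^{1/2}&\text{if }0<a<\infty,\\ 1&\text{if }a=0.\end{cases}$$

We take $\theta>0$ if $a>0$, and $\theta\neq0$ if $a=0$. In all cases $c=o(\mu^{1/2})$.

Throughout, $A$ ranges over a compact set $\mathcal A\subset(0,\infty)$. We fix $t_0\ge1$ so large that $\mu>1+|c|$ and $0<\mu'/\mu\le\frac12$ on $[t_0,\infty)$. In particular $w$ decreases there.

Say that $x$ is *safe* on $[s,t]$ if $D_u(x)>-c(u)$ for all $u\in[s,t]$, and write $p(s,t)$ for the probability of this event. Let $\tau(x)$ be the first $u\ge t_0$ with $D_u(x)\le-c(u)$, and let $p(t)=p(t_0,t)=P(\tau>t)$. We omit $x$ when it is fixed.

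**Theorem 1.** *As $t\to\infty$, uniformly in $A\in\mathcal A$ and $|\eta|\le2$,*

$$\frac{\log[p(t)/w(t)]}{\log t}\to\beta.$$

*Here $\beta=\theta\,(2/(\pi A))^{1/2}-\kappa/2$ if $a>0$. If $a=0$, then $\beta=+\infty$ or $-\infty$ according to the sign of $\theta$.*

The term $\frac12$ in $c(t)$ offsets the mean overshoot of the boundary, as in Siegmund's [20] corrected diffusion approximations. Each limit below may be taken along a sequence on which $A$ and $\eta$ also vary, and this gives the uniformity.

*Proof of Theorem 1.* We first record three facts.

(a) *Transitions.* Let $\mathcal F_t$ be generated by $N_u$, $t_0\le u\le t$. Given $\mathcal F_t$, the positions of the $N_t$ points are independent and uniform in the window. Hence $N$ is a Markov chain with birth rate $\mu$ and death rate $(1-\mu'/\mu)N$.

Put $\rho=w(t+s)/w(t)$. Given $\mathcal F_t$, the count $N_{t+s}$ is the sum of a binomial $(N_t,\rho)$ variable and an independent Poisson variable of mean

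$$\mu(t+s)-\rho\mu(t)=(1-e^{-s})\mu(t+s).$$

Thus $D_{t+s}$ has conditional mean $\rho D_t$, so that $D_t/w(t)$ is a martingale. The conditional variance is at most $\mu(t+s)+\rho|D_t|$. Also $\rho[\mu(t)/\mu(t+s)]^{1/2}\le e^{-3s/4}$. Rosenthal's inequality therefore gives, for $d\ge2$ and all $s\ge0$,

$$E(|Z_{t+s}|^d\mid\mathcal F_t)\le C_d\,(1+e^{-3ds/4}|Z_t|^d).\tag{4}$$

(b) *Association.* Two square integrable functions of a Poisson process have nonnegative covariance if both increase, or both decrease, when points are added. This is the Harris–FKG inequality [16, Theorem 20.4]. All the variables $D_u(x)$ are monotone in the same direction, and so are the events that some point, or every point, of a set is safe on a time interval. In particular,

$$p(r,t)\ge p(r,s)\,p(s,t),\qquad r\le s\le t.\tag{5}$$

(c) *Diffusion limit.* The process $Z$ has jumps of size $\mu^{-1/2}$, drift $-(1-\mu'/(2\mu))Z$ and variance rate $1+(1-\mu'/\mu)N/\mu$. As $t\to\infty$ the jumps vanish, and the two coefficients tend to $-Z$ and $2$, locally uniformly in $Z$.

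By [9, Theorem 7.4.1], if the initial law of $Z_t$ converges, then $(Z_{t+s})_{s\ge0}$ converges in law to the Ornstein–Uhlenbeck process $dU=-U\,ds+\sqrt2\,dB$. Since $U$ becomes negative immediately after reaching 0, the passage time of $Z$ below any boundary tending to 0 converges jointly to the hitting time $\tau_0$ of 0.

The stationary process $U$ is positive on $[0,s]$ with probability $\pi^{-1}\arcsin e^{-s}$. So for fixed $s$ and all large $t$,

$$p(t,t+s)\ge e^{-s}/4.\tag{6}$$

The next lemma uses a Lyapunov argument of the kind familiar in the theory of quasi-stationary distributions [4].

**Lemma 1.** *For each $d\ge2$, $E(|Z_t|^d\mid\tau>t)$ is bounded in $t$. Moreover, for all large $t$ and all $T\ge t$,*

$$P(\text{safe on }[t,T]\mid N_t)\le C(1+Z_t^2)\,p(t,T).\tag{7}$$

*Proof.* Denote the conditional moment by $g(t)$. On bounded time intervals $p(t)$ is bounded below: if $\sigma=1$, place many early points very near $x$, and if $\sigma=-1$, place none in the window. Hence $g$ is locally bounded. By (4)–(6), for large $t$,

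$$g(t+s)\le4C_de^s[1+e^{-3ds/4}g(t)].$$

For a large fixed $s$ this is at most $C+g(t)/2$, and so $g$ is bounded.

Now fix $T$, and let $\Gamma(t)<\infty$ be the least constant for which (7) holds. Given $s\ge1$, we can choose $R$ so that

$$E(1+Z_{t+s}^2;\ |Z_{t+s}|>R\mid N_t)\le Ce^{-3s/2}(1+Z_t^2),$$

with $C$ independent of $s$. For $|Z_t|\ge e^s$ this follows from (4) with $d=2$. For $|Z_t|<e^s$ it follows from (4) with $d=4$, once $R$ is large.

Because of the Poisson summand in (a), each transition probability from time $t$ to time $t+s$ is at most $C\mu(t+s)^{-1/2}$. For states with $|Z_{t+s}|\le R$, this is at most $C_R$ times their unconditional probability. If $t+s\le T$, the left side of (7) is therefore at most

$$[C_R+Ce^{-3s/2}\Gamma(t+s)(1+Z_t^2)]\,p(t+s,T).$$

By (5) and (6), $p(t+s,T)\le4e^sp(t,T)$. Taking $s$ large gives $\Gamma(t)\le C+\Gamma(t+s)/2$. When $T-t<s$ we have $\Gamma(t)\le4e^s$. Iteration bounds $\Gamma$ independently of $T$. ∎

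**Lemma 2.** *Given $\tau>t$, the law of $Z_t$ converges to the Rayleigh law $ye^{-y^2/2}dy$ on $(0,\infty)$, and its mean converges to $(\pi/2)^{1/2}$. The conditional law of $\tau-t$ converges to the standard exponential law.*

*Proof.* Take a sequence of times $t\to\infty$ along which the conditional law of $Z_t$ converges, and fix $s\ge1$. By Lemma 1 we may assume that the law of $Z_{t-s}$ given $\tau>t-s$ also converges, to a law $\lambda$ on $[0,\infty)$. Its second moment is at most a constant independent of $s$. Its mean is at least $\lim EZ_t^+=(2\pi)^{-1/2}$, by (b). By (c), the limit law of $Z_t$ is that of $U_s$ given $\tau_0>s$, where $U_0$ has law $\lambda$.

Let $\varphi_s$ be the centred normal density with variance $1-e^{-2s}$, and let $\varphi$ be the standard one. By reflection,

$$P_z(U_s\in dy,\ \tau_0>s)=[\varphi_s(y-ze^{-s})-\varphi_s(y+ze^{-s})]\,dy.$$

By Taylor's formula this density is within $Ce^{-2s}(1+z^2)$ of $2ze^{-s}y\varphi(y)$ in $L^1(0,\infty)$. Integrating against $\lambda$ and normalizing, we find that the limit law is within $Ce^{-s}$ of the Rayleigh law in total variation. Since $s$ is arbitrary, the two laws agree. The means converge by Lemma 1.

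Finally, reversibility of $U$ and the martingale $e^sU_s$ give

$$\int_0^\infty ye^{-y^2/2}P_y(\tau_0>s)\,dy=\int_0^\infty e^{-z^2/2}E_z(U_s;\tau_0>s)\,dz=e^{-s}.$$

The last assertion now follows from (c). ∎

On $\{\tau>t_0\}$ define the overshoot $\Omega=-c(\tau)-D_\tau$. It lies in $[0,1]$.

**Lemma 3.** *Suppose $a<\infty$. Given $\tau>t$, the overshoot is asymptotically uniform on $[0,1]$ and independent of $\tau-t$.*

*Proof.* Here $c$ is constant. Since $N_\tau$ is an integer, $\Omega\equiv\sigma\mu(\tau)-c\pmod 1$. It is therefore enough to show that

$$E[\psi(\tau-t)e^{2\pi il\mu(\tau)}\mid\tau>t]\to0\tag{8}$$

for each integer $l\ne0$ and each continuous $\psi$ of compact support.

Fix $K>0$, and let $\zeta$ be the first $u\ge t$ with $D_u\le Kt^{1/2}$. Since $\kappa>1$, we have $t=o(\mu(t))$. By Lemma 2, with conditional probability tending to one, $t<\zeta\le\tau$ and $|D_\zeta-Kt^{1/2}|\le1$. Also $\zeta-t$ is conditionally tight.

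Given $\mathcal F_\zeta$, consider

$$Y(u)=t^{-1/2}D_{\zeta+ut/\mu(t)},\qquad u\ge0.$$

Its jumps have size $t^{-1/2}$, its drift is $O(|Y|t/\mu(t))$, and its variance rate tends to 2 on bounded sets. As in (c), $Y$ converges to $K+\sqrt2B$, uniformly for bounded $\zeta-t$. Hence $(\tau-\zeta)\mu(t)/t$ converges conditionally in law to $K^2H$, where $H$ is the hitting time of $-1$ by $\sqrt2B$.

It follows that $\tau-\zeta\to0$ in probability. Since $\mu'\sim\kappa\mu/t$, the conditional law of $\mu(\tau)-\mu(\zeta)$ converges to that of $\kappa K^2H$. Replace $\psi(\tau-t)$ by $\psi(\zeta-t)$ in (8), and condition on $\mathcal F_\zeta$. The upper limit of the modulus of the expectation is then at most

$$\|\psi\|_\infty\,|Ee^{2\pi il\kappa K^2H}|.$$

This tends to zero as $K\to\infty$, because $H$ has a density. ∎

To finish the proof of Theorem 1, put $v(t)=E(D_t;\tau>t)/w(t)$. By Lemma 2,

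$$v(t)\sim[\pi\mu(t)/2]^{1/2}\,p(t)/w(t).\tag{9}$$

Optional stopping of $D/w$ gives

$$v(t+1)-v(t)=E\big([c(\tau)+\Omega]/w(\tau);\ t<\tau\le t+1\big).$$

On this event $w(t)/w(\tau)=e^{\tau-t}+o(1)$. If $a=\infty$, then $c(\tau)+\Omega\sim\theta k(t)$. If $a<\infty$, Lemma 3 lets us replace $c+\Omega$ by $c+\frac12=\theta k(t)$. Since $\int_0^1e^se^{-s}ds=1$, in both cases

$$v(t+1)-v(t)\sim\theta k(t)\,p(t)/w(t).$$

Combining this with (9),

$$v(t+1)/v(t)=1+[\theta+o(1)]\,k(t)\,[2/(\pi\mu(t))]^{1/2}.$$

The quantity $k/\mu^{1/2}$ tends to zero. The quantity $tk/\mu^{1/2}$ tends to $A^{-1/2}$ if $a>0$, and to infinity if $a=0$. Take logarithms, sum, and use (9) with $\mu(t)=t^{\kappa+o(1)}$. ∎

## 3. Points Which Never Meet the Boundary

In a fixed interval there are about $1/w(t)$ disjoint windows at time $t$. By Theorem 1, the expected number of their centres still safe is $t^{\beta+o(1)}$. This might suggest a threshold at $\beta=0$, but the threshold is $\beta=1$.

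**Theorem 2.** *Let $|\eta|\le1$. The following hold for every sufficiently large $t_0$.*

(i) *Suppose $\beta>1$ for all $A\in\mathcal A$. Let $A=A(x)\in\mathcal A$ depend continuously on $x$ in an interval $I$. Then*

$$\inf_TP(\tau(x)>T\text{ for some }x\in I)>0.$$

(ii) *Suppose $\beta<1$ for all $A\in\mathcal A$. Then, with $A$ not depending on $x$,*

$$2^J\sup_{A\in\mathcal A}P(\tau(x)>2J\text{ for some }x\in[0,2^{-J}])\to0\quad\text{as }J\to\infty.$$

*Proof of* (i). We may take $I$ as short as we please. A subscript $x$ will indicate that $A=A(x)$.

Let $x,y\in I$ with $\delta=|x-y|>0$, and define $t$ by $w_x(t)+w_y(t)=\delta$. Then $t\sim\log(1/\delta)$, both window lengths are comparable to $\delta$, and the two windows are disjoint from time $t$ onwards. For a suitable constant $s_0$, both lie inside the window at $x$ at time $s=t-s_0$.

Suppose $t\le T$. Given the history of $N(x)$ up to time $s$ and the counts $N_t(x)$, $N_t(y)$, the positions in the two windows are independent and uniform. The two chains therefore evolve independently after time $t$. By (7),

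$$P(\tau(x)>T,\tau(y)>T)\le Cp_x(t,T)\,p_y(t,T)\,E\big([1+Z_t(x)^2][1+Z_t(y)^2];\ \tau(x)>s\big).$$

Given the history of $N(x)$ up to time $s$, each count is a binomial variable plus a Poisson variable. As in (4), the conditional fourth moments of $Z_t(x)$ and $Z_t(y)$ are at most $C[1+Z_s(x)^4]$. By Lemma 1, (5) and (6), the last expectation is at most $Cp_x(s)\le Cp_x(t)$.

Using (5) again, and then Theorem 1, we obtain for some $\beta'>1$

$$\frac{P(\tau(x)>T,\tau(y)>T)}{p_x(T)\,p_y(T)}\le\frac C{p_y(t)}\le\frac C{\delta\,[\log(1/\delta)]^{\beta'}}.$$

If $t>T$ the same bound holds, since the left side is then at most $1/p_y(T)\le1/p_y(t)$.

The bound is integrable over $I\times I$. Thus $\int_I1\{\tau(x)>T\}\,p_x(T)^{-1}dx$ has mean $|I|$ and a second moment bounded in $T$. The Cauchy–Schwarz inequality gives (i). ∎

For (ii) we need a partial converse to association.

**Lemma 4.** *Let $B$ be an interval inside the window at time $s$, of length $\rho w(s)$ with $\rho\le\frac12$. Let the event $G$ depend only on the positions in $B$ of points born by time $s$, and on the points born later. For each integer $d\ge2$, on $\{N_s\le2\mu(s)\}$,*

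$$P(G\mid\mathcal F_s)\le C\exp(C_d\,\rho Z_s^2)\,P(G)^{1-1/d}.$$

*Proof.* Write $n=N_s$ and $\mu=\mu(s)$. The conditioning changes only the law of the number of points in $B$ born by time $s$. That law becomes binomial $(n,\rho)$ instead of Poisson $(\rho\mu)$.

Let $\pi_\lambda$ denote the Poisson probability function. The binomial probability of $i$ is

$$\pi_{\rho n}(i)\,\pi_{(1-\rho)n}(n-i)/\pi_n(n)\le C\pi_{\rho n}(i),$$

by Stirling's formula. With $y=n/\mu\le2$,

$$\sum_i\pi_{\rho\mu}(i)\Big[\frac{\pi_{\rho n}(i)}{\pi_{\rho\mu}(i)}\Big]^d=\exp\{\rho\mu[y^d-1-d(y-1)]\}\le\exp(C_d\,\rho Z_s^2).$$

Now apply Hölder's inequality. ∎

*Proof of* (ii). Put $T=2J$. For $J\le j\le2J$ define

$$\nu_j=2^jP(\tau(x)>T\text{ for some }x\in[0,2^{-j}]),$$

and write $\ell=2^{-j}$. By translation invariance and inclusion–exclusion,

$$2\ell(\nu_j-\nu_{j-1})=P(\text{each of }[-\ell,0],\ [0,\ell]\text{ contains an }x\text{ with }\tau(x)>T).\tag{10}$$

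In particular $\nu_j$ is nondecreasing. We shall bound (10) below in terms of $\nu_j^2$ and sum the increments of $1/\nu_j$. The device is that of Kolmogorov's estimate for critical branching processes (see [2]). Throughout, $J$ is large and the estimates are uniform in $j$ and $A$.

*Early times.* Define $r$ by $w(r)=\ell j^{\kappa+2}$, so that $r\sim j\log2$ and $r<T$. For $t_0\le u\le r$ we have $2\ell\le e^{-u}/u$. So at these times every window centred in $[-\ell,\ell]$ lies between the windows at 0 with parameters $\eta-1$ and $\eta+1$. Showing this parameter as a superscript,

$$D_u^{\eta-\sigma}(0)-1/u\le D_u(x)\le D_u^{\eta+\sigma}(0)+1/u,\qquad|x|\le\ell,\quad t_0\le u\le r.\tag{11}$$

Let $0<\varepsilon'<|\theta|$, and take $t_0$ so large that $\varepsilon'k(u)\ge1/u$ for $u\ge t_0$. A tilde will refer to the process at 0 with parameters $\eta+\sigma$ and $\theta+\varepsilon'$. By (11), if $\tau(x)>T$ for some $x\in[0,\ell]$, then $\tilde\tau>r$.

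If $a=0$, then $\theta+\varepsilon'<0$, and Theorem 1 gives $\nu_j\le\tilde p(r)/\ell\to0$. From now on suppose $a>0$.

Choose $\varepsilon\in(0,1)$ with $\beta+11\varepsilon<1$ on $\mathcal A$. Take $\varepsilon'$ so small that replacing $\theta$ by $\theta\pm\varepsilon'$ changes $\beta$ by at most $\varepsilon/2$. Define $s$ and $t$ by

$$w(s)=\ell j^{2\varepsilon},\qquad w(t)=\ell j^{\varepsilon}.$$

Then $r<s<t<T$ and $t-r=O(\log j)$. Let $G$ be the event that some point of $[0,\ell]$ is safe on $[t,T]$, and put $q=P(G)$.

*Intermediate times.* Put $b=j^{-\varepsilon/4}m(j)^{1/2}$. On $[r,t]$, $\mu$ is comparable to $m(j)$, and $|c|$ and $|\tilde c|$ are less than $b$. Also $m(j)\ge j^2/C$. Let

$$\Delta=\sup\big|\mathcal P((-\infty,u]\times B)-e^u|B|\big|,$$

where $u$ ranges over $[r,t]$ and $B$ over the subintervals of $[-w(r),w(r)]$ of length at most $j^{-\varepsilon}w(u)$. Then

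$$|D_u(x)-D_u(0)|\le2\Delta,\qquad|D_u(x)-\tilde D_u|\le4\Delta\qquad(|x|\le\ell,\ r\le u\le t).\tag{12}$$

The sets in the supremum have mean counts at most $Cj^{-\varepsilon}m(j)$. All lie in $(-\infty,t]\times[-w(r),w(r)]$, whose mean count is at most $j^C$. A grid therefore provides $j^C$ rectangles such that each of these sets lies between two whose means differ by at most 1. Bernstein's inequality gives

$$P(\Delta>b)\le j^C\exp(-j^{\varepsilon/2}/C)\le\exp(-j^{\varepsilon/3}).\tag{13}$$

*A lower bound for* (10). By (11) and Theorem 1 with parameters $\eta-\sigma$ and $\theta-\varepsilon'$, all points of $[-\ell,\ell]$ are safe on $[t_0,r]$ with probability at least $w(r)j^{\beta-\varepsilon}$.

Divide $[r,t]$ into blocks of a fixed length $s_1$, the last possibly shorter. All points of $[-\ell,\ell]$ are safe on a block if $D_u(0)>3b$ there and $\Delta\le b$. Since $b=o(\mu^{1/2})$, (c) and (13) show that this has probability at least $e^{-s_1}/4$. By (b), all points are safe on $[r,t]$ with probability at least

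$$(e^{-s_1}/4)^{1+(t-r)/s_1}\ge j^{-\varepsilon}w(t)/w(r),$$

provided $s_1$ is large enough.

Now apply (b) to the events of safety on these two time intervals, to $G$, and to the analogue of $G$ for $[-\ell,0]$. Since $w(t)\ge\ell$, (10) gives

$$\nu_j-\nu_{j-1}\ge\tfrac12\,j^{\beta-2\varepsilon}q^2.\tag{14}$$

*An upper bound for $\nu_j$.* For $r\le u\le s$ put

$$H_u=\{\tilde\tau>r,\ \tilde D>-5b\text{ on }[r,u]\},\qquad V(u)=E(\tilde D_u+5b+1;\ H_u)/\tilde w(u).$$

On $\{\tilde\tau>r\}$, the quantity $\tilde D+5b+1$ is still nonnegative at the first time after $r$ that $\tilde D\le-5b$. Moreover $(1/\tilde w)'\le1/\tilde w$. Optional stopping of $\tilde D/\tilde w$ therefore gives

$$V(u)\le V(r)+(5b+1)\int_r^u\frac{P(H_y)}{\tilde w(y)}\,dy.$$

On the other hand, by (b),

$$V(u)\ge P(H_u)\,E\tilde D_u^+/\tilde w(u)\ge C^{-1}m(j)^{1/2}P(H_u)/\tilde w(u).$$

Gronwall's inequality yields $V(s)\le V(r)\exp(Cj^{-\varepsilon/4}\log j)\le2V(r)$. By Lemma 1, $V(r)\le Cm(j)^{1/2}\tilde p(r)/\tilde w(r)$. Theorem 1 now gives

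$$P(H_s)\le Cw(s)j^{\beta+\varepsilon}=C\ell j^{\beta+3\varepsilon}.\tag{15}$$

If $\tau(x)>T$ for some $x\in[0,\ell]$, then by (12) one of the following events occurs:

$$\{\tilde\tau>r-2,\ \Delta>b\},\qquad\{\tilde\tau>r,\ |\tilde Z_s|>j^{\varepsilon/2}\},\qquad H_s\cap\{|\tilde Z_s|\le j^{\varepsilon/2}\}\cap G.$$

For the first event, apply Lemma 4 at time $r-2$ with $B=[-w(r),w(r)]$ and $d=2$; here $\rho\to2e^{-2}<\frac12$. By (13), on $\{|\tilde Z_{r-2}|\le j^{\varepsilon/8}\}$ the conditional probability that $\Delta>b$ is at most $C\exp(Cj^{\varepsilon/4}-j^{\varepsilon/3}/2)$. By Lemma 1, the probability that $|\tilde Z_{r-2}|>j^{\varepsilon/8}$, given $\tilde\tau>r-2$, decreases faster than every power of $j$.

By Lemma 1 and (4), the same is true of the probability that $|\tilde Z_s|>j^{\varepsilon/2}$, given $\tilde\tau>r$. Since $\tilde p(r)\le\tilde p(r-2)\le\ell j^{\kappa+4}$, the first two events together have probability at most $\ell j^{-2}$.

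For the third event, apply Lemma 4 at time $s$ with $B=[-w(t),w(t)]$. Here $\rho\sim2j^{-\varepsilon}$, so $\rho\tilde Z_s^2$ is bounded. With (15) we obtain, for any fixed $d$,

$$\nu_j\le Cj^{\beta+3\varepsilon}q^{1-1/d}+j^{-2}.\tag{16}$$

*Conclusion.* We may assume $\nu_J\ge1/J$, and then $\nu_j\ge1/j$. By (16), $q\ge j^{-4}/C$. Taking $d\ge8/\varepsilon$ in (16) therefore gives $q\ge\nu_jj^{-\beta-4\varepsilon}$. Substituting in (14),

$$\frac1{\nu_{j-1}}-\frac1{\nu_j}\ge\frac{\nu_j-\nu_{j-1}}{\nu_j^2}\ge\tfrac12\,j^{-\beta-10\varepsilon}\ge\tfrac12\,j^{\varepsilon-1}.$$

Summing over $J<j\le2J$ gives $\nu_J\le CJ^{-\varepsilon}$. ∎

## 4. The Rosenblatt Estimator

Let $f$ be positive and Hölder continuous, with any positive exponent, on a neighbourhood of a compact interval $I$. Let $h(n)=m(\log n)/n$, where $m$ satisfies (2). Write $f_*=\min_If$.

**Theorem 3.** *Under these assumptions, for either choice of sign,*

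$$\inf_{x\in I}\limsup_{n\to\infty}\pm[\hat f_n(x)-E\hat f_n(x)]\,[nh/f(x)]^{1/2}\log n=\Big(1+\frac\kappa2\Big)\Big(\frac\pi2\Big)^{1/2}-\frac1{2(af_*)^{1/2}}\quad\text{a.s.}$$

*The last term is absent if $a=\infty$, and the right side is $-\infty$ if $a=0$. If $0\le a<\infty$, then also*

$$\inf_{x\in I}\limsup_{n\to\infty}\pm\,nh\,[\hat f_n(x)-E\hat f_n(x)]=(2\pi af_*)^{1/2}-\tfrac12\quad\text{a.s.}\tag{17}$$

*Both statements remain true with $f(x)$ in place of $E\hat f_n(x)$.*

For example, $h=(\log n)^4/n$ satisfies Hall's conditions and gives the constant $3(\pi/2)^{1/2}$. Applying the theorem to a countable family of subintervals of $I$, we obtain the following.

**Corollary.** *Under the same assumptions, with probability one:*

(i) *at every $x\in I$ with $8\pi af(x)>1$, the error $\hat f_n(x)-E\hat f_n(x)$ takes each sign infinitely often;*

(ii) *the points where the error is positive for all large $n$ are dense in $\{x\in I:8\pi af(x)<1\}$, and so are the points where it is negative for all large $n$.*

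The corollary leaves open the points at which $8\pi af(x)=1$.

*Proof of Theorem 3.* Put $S_n(x)=nh[\hat f_n(x)-f(x)]$. The bias is uniformly $O(n^{-\gamma})$ for some $\gamma>0$, so it suffices to treat $S_n$.

Let $F$ be the distribution function. List the points of $\mathcal P$ with positions in $(0,1)$ in order of birth. Their positions $Y_1,Y_2,\dots$ are independent and uniform, and we may take $X_i=F^{-1}(Y_i)$. The number $n=n(t)$ of them born by time $t$ runs through all positive integers. Almost surely $n=e^t[1+O(e^{-t/3})]$.

Fix $\alpha>0$, and suppose that $x\in I$ and

$$|A-f(x)|\le e^{-\alpha t},\qquad|\xi-F(x)|\le e^{-2t}.\tag{18}$$

By Hölder continuity, uniformly under (18),

$$F(x\pm h/2)=\xi\pm\tfrac12e^{-t}[Am(t)+o(1/t)],\qquad nhf(x)=Am(t)+o(1/t).$$

So $nh\hat f_n(x)$ lies between the counts $N_t(\xi)$ with parameters $(A,\eta)=(A,-1)$ and $(A,1)$. Almost surely, for all large $t$ and all $x,A,\xi$ satisfying (18), we thus have

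$$D_t^{A,-\sigma}(\xi)-2/t\le\sigma S_{n(t)}(x)\le D_t^{A,\sigma}(\xi)+2/t.\tag{19}$$

Define

$$L(x)=\limsup_{n\to\infty}\frac{-\sigma S_n(x)+\frac12}{k(\log n)},\qquad\theta^*(A)=\begin{cases}(1+\kappa/2)(\pi A/2)^{1/2}&\text{if }a>0,\\0&\text{if }a=0.\end{cases}$$

Then $\beta>1$ when $\theta>\theta^*(A)$, and $\beta<1$ when $\theta<\theta^*(A)$. We claim that for every compact interval $I'\subset I$, almost surely

$$\min_{x\in I'}\theta^*(f(x))\le\inf_{x\in I'}L(x)\le\max_{x\in I'}\theta^*(f(x)).\tag{20}$$

In proving this we take $\mathcal A=f(I')$. We use the facts that $k(t)$ is bounded away from zero for large $t$, and that $k(\log n(t))\sim k(t)$.

For the left inequality, take an admissible $\theta$ below the left side of (20). Cover $F(I')$ by at most $2^J$ intervals of length $2^{-J}$. To each of them assign $A=f(x_0)$, for some $x_0\in I'$ whose image it contains. If $\alpha$ is small and $J$ is large, (18) holds for all $t\le2J$ whenever $x\in I'$ and $\xi=F(x)$ lies in that interval.

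Suppose $L(x)<\theta$ for some $x\in I'$. By the right inequality in (19), there is an integer $t_0$, as large as we wish, with the following property. For all large $J$, one of the covering intervals contains a point which is safe on $[t_0,2J]$, for its assigned $A$ and for $\eta=\sigma$. For each fixed large $t_0$, this has probability zero by Theorem 2(ii) and Boole's inequality. Letting $\theta$ increase along a sequence gives the left inequality.

For the right inequality, take $\theta$ above the right side of (20). Apply Theorem 2(i) on $F(I')$, with $A(\xi)=f(F^{-1}(\xi))$ and $\eta=-\sigma$. The events there decrease with $T$. So with positive probability there is, for every integer $T$, a point $\xi_T$ which is safe on $[t_0,T]$.

Let $F(x)$ be a limit point of the $\xi_T$. For each large $t$ we can choose $T\ge t$ so that $\xi_T$ and $A(\xi_T)$ satisfy (18). The left inequality in (19) then gives $\sigma S_{n(t)}(x)>-c(t)-2/t$. Hence $L(x)\le\theta$.

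The variable $\inf_{I'}L$ is unchanged by finite permutations of the $X_i$. By the Hewitt–Savage law, it is therefore at most $\theta$ almost surely. This proves (20).

We may assume that (20) holds simultaneously for all dyadic subintervals of $I$. By continuity of $f$, the difference $L(x)-\theta^*(f(x))$ is then nonnegative on $I$ and has infimum zero on every subinterval.

If $a>0$, the upper limit in (3), taken with sign $-\sigma$, equals

$$f(x)^{-1/2}\big[L(x)-\tfrac12a^{-1/2}\big].$$

Its infimum over $I$ is the stated constant. If $0<a<\infty$, then $\kappa=2$ and $\limsup(-\sigma S_n(x))=a^{1/2}L(x)-\frac12$, which gives (17).

If $a=0$, then $\limsup(-\sigma S_n(x))=L(x)-\frac12$, which again gives (17). In this case some $x$ has $-\sigma S_n(x)\le-\frac14$ for all large $n$. Since $\log n/(nh)^{1/2}\to\infty$, the left side of (3) is $-\infty$. ∎
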